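\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,booktabs}
\newcommand{\hn}[1]{[\![#1]\!]}
\newcommand{\sg}[2]{\lceil #1\rfloor^{#2}}
\newcommand{\Sign}{\operatorname{Sign}}
\newcommand{\E}{\mathcal E}
\newcommand{\Cor}{\mathcal C}
\newcommand{\Gl}{\underline\Gamma}
\newcommand{\Gu}{\overline\Gamma}
\newcommand{\ml}{\underline m}
\newcommand{\mup}{\overline m}

\begin{document}

\title{Order-Optimal Tracking Accuracy of EMLA-Driven Manipulators Under a Voltage Limit by Observer-Based Modular Control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Shahna, Bahari, and Mattila gave a controller for manipulators driven by electromechanical linear actuators (EMLAs) whose tracking error converges exponentially to a ball. This paper determines how small that ball can be. The plant is a coupled manipulator with positive definite damping and stiffness, synchronous motors with linear magnetics, and bounded non-triangular uncertainties. The voltage limit $U$ is assumed to exceed a plant-dependent threshold. We construct a modular controller that measures only positions and currents and knows only parameter ranges and signs. With sufficiently small position noise, it converges exponentially from every initial state. Without noise, it also (1) tracks exactly after a finite time if the load and reference acceleration are Lipschitz and there is no kinematic uncertainty, and (2) matches, for each disturbance signal and up to constant factors in error and voltage, the best input chosen with knowledge of the future, provided that the motors are all salient or all non-salient. Under bounded loads, the least worst-case radius has order $U^{-2}$ for non-salient motors and $U^{-4}$ for salient ones. With kinematic uncertainty, the orders are $U^{-1/2}$ and $U^{-1}$. The salient rates use a $d$-axis current of order $U$, and no controller that drives this current to zero can attain them.
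\end{abstract}

\def\abstractname{Note to Practitioners}
\begin{abstract}
The accuracy of an EMLA under abrupt loads is governed by how fast its force can change, and the inverter voltage limits that rate. In a salient motor, a standing $d$-axis current raises the rate, so the usual zero set point trades accuracy for efficiency. This paper quantifies the trade and gives a switching controller that attains the best order of accuracy without a velocity sensor. The results are scaling laws with unoptimized constants. They ignore magnetic saturation, heating, and finite switching frequency, and they have not been tested experimentally. The controller may also release the load temporarily while it recovers from a large error.
\end{abstract}

\section*{Nomenclature}
\noindent\begin{tabular}{ll}
$x,\ v,\ f$ & Actuator positions, velocities, and forces, in $\mathbb R^n$\\
$i=(i_d,i_q),\ \zeta=(x,v,i)$ & Motor currents and full plant state\\
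$x_r,\ e=x-x_r$ & Reference and tracking error\\
$U,\ b$ & Voltage limit and magnitude of the $d$-axis set point\\
$D_1,\ D_2,\ \nu$ & Bounds on kinematic uncertainty, rough load, and position noise\\
$|\cdot|,\ \|\cdot\|$ & Euclidean (or induced) norm, and its essential supremum over time\\
$\sg{s}{a}$ & $|s|^a\operatorname{sign}s$, taken componentwise\\
$\Sign$ & Componentwise sign with $\Sign(0)=[-1,1]$\\
$\hn{X}$ & $\max\{|X_1|^{1/3},|X_2|^{1/2},|X_3|\}$ for $X=(X_1,X_2,X_3)$
\end{tabular}

\section{Introduction}
\subsection{Background Context}
Electrified heavy-duty manipulators move each joint with an EMLA, in which a permanent magnet synchronous motor (PMSM) turns a screw through a gearbox. Voltage changes current, current produces force, and force accelerates the joint. The load enters this chain at a different place from the voltage, so it cannot be cancelled instantly. Some tracking error is unavoidable, and its least possible size is a basic property of the machine.

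\subsection{Literature Review and Control Challenges}
Ref.~\cite{src} proposed an observer-based modular controller for these systems. Its Theorems 1 and 2 state that, under bounded non-triangular uncertainties and disturbances, the tracking error converges exponentially to a ball of radius $\bar\tau_0$. Refs.~\cite{bahari,barjini} continued this line with design optimization and adaptive modular control.

For mechanical systems with force as the input, Ref.~\cite{loria} obtains global tracking from positions with a known model. Ref.~\cite{patil} obtains semiglobal exponential tracking under smooth uncertainty, and Ref.~\cite{gkes} obtains prescribed performance with a design that depends on the initial data. Ref.~\cite{schaa} gives derivative-free funnel control at higher relative degree. Ref.~\cite{trakas} handles input limits by relaxing the performance bound, for initial states in a known compact set.

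The closest work in method is homogeneous sliding-mode control. Levant \cite{lev03,lev05} established finite-time output-feedback convergence and its accuracy under noise. Levant and Livne \cite{livne} calculated the accuracy under disturbances that perturb the relative degree. Our observer, the scaling argument of Appendix C, and the form of the amplitude bound in Theorem 1(a) come from that theory. To our knowledge, none of these works identifies the least error that a voltage-limited EMLA can achieve. Four challenges stand in the way.

\subsubsection{Size of the Residual Ball}
The formula for $\bar\tau_0$ in Appendix B of \cite{src} gives a value of at least $2$ for all gains, because there $\bar\mu_{total}\ge2$, $\phi_{total}\le1$, and $\lambda_{min}\le1$. It does not vanish with the disturbances, and no lower bound on the true error is given.

\subsubsection{Voltage Limits and Unmeasured Velocity}
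The analysis in \cite{src} uses unlimited voltage and evaluates the control law at the true velocity. With limited voltage, the back electromotive force can overpower the controller at high speed.

\subsubsection{The Non-Triangular Force Term}
The force contains the product $i_di_q$, which \cite{src} suppresses by regulating $i_d$ to zero. A standing $d$-axis current is known to speed up torque response in reluctance drives \cite{betz}. Its effect on the best achievable accuracy has to be quantified.

\subsubsection{Coupling Between Joints}
The load on one actuator depends on the accelerations of the others, so it is not bounded in advance.

\subsection{Paper Contributions and Organization}
The following results hold under Assumptions 1 and 2, for sufficiently large $U$.
\begin{itemize}
\item Theorem 1 gives global exponential convergence for the coupled plant, with limited voltage, small noise, and the observer in the loop. The radius is explicit and vanishes when $\nu=D_1=D_2=0$. The error is also bounded by an approximation error $\E$ of the particular disturbance signal.
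\item Theorem 2 shows that the same quantity $\E$ bounds the error from below for every input, causal or not.
\item Corollaries 1 and 2 deduce, for noise-free measurements, optimality for each disturbance signal and the exact order of the least worst-case radius. Saliency doubles the exponent of $U$.
\end{itemize}
Section II presents the model and defines $\E$. Section III develops the observer, the controller, and the stability analysis. Section IV proves optimality. The appendices prove the four lemmas.

\section{System Modeling of the EMLA-Driven Manipulator}
\subsection{Coupled Mechanical and Electrical Dynamics}
For joints $j=1,\dots,n$, consider
\begin{align}
\dot x&=v+w_1,\label{p1}\\
M(x)\dot v+\Cor(x,\dot x)v+Bv+Kx&=f+F(t,x,v)+w_2,\qquad f_j=(k_j+\chi_ji_{dj})i_{qj},\label{p2}\\
L_{qj}\dot i_{qj}&=u_{qj}-R_ji_{qj}-p_jv_j(L_{dj}i_{dj}+\Phi_j)+w_{3j},\label{p3}\\
L_{dj}\dot i_{dj}&=u_{dj}-R_ji_{dj}+p_jv_jL_{qj}i_{qj}+w_{4j}.\label{p4}
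\end{align}
The voltages satisfy $|u_{dj}|,|u_{qj}|\le U$, and the measurements are $i$ and $y=x+w_5$. Physically, $\chi_j$ is proportional to $L_{dj}-L_{qj}$, but we do not need this relation. We call the motors \emph{salient} if every $\chi_j\ne0$ and \emph{non-salient} if every $\chi_j=0$. The term $F$ contains gravity and other smooth loads.

\textbf{Assumption 1} The constants $L_{dj},L_{qj},R_j,k_j$ are positive, and $B,K$ are symmetric positive definite. The maps $M,\Cor$ are continuously differentiable, $\Cor(x,\psi)$ is linear in $\psi$, and $\dot M=\Cor(x,\dot x)+\Cor(x,\dot x)^\top$ along every curve. The quantity $(1+|x|)|\Cor(x,\psi)|+|\partial_x\Cor(x,\psi)|$ is bounded for $|\psi|\le1$. The designer knows positive numbers $\ml,\mup,\Gl,\Gu$ such that the eigenvalues of $M$ lie in $[\ml,\mup]$ and $k_j/L_{qj}\in[\Gl,\Gu]$. For salient motors, also $|\chi_j|/L_{qj}\in[\Gl,\Gu]$, and the signs of $\chi_j$ are known.

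The conditions on $\Cor$ hold for the usual Coriolis matrix when $M$ is smooth and is extended by a constant outside a bounded set containing the actuator strokes.

\textbf{Assumption 2} The function $F$ is bounded and globally Lipschitz. Along the solution, the $w_k$ are measurable, $w_3,w_4$ are bounded, and $|w_1|\le D_1$, $|w_2|\le D_2$, $|w_5|\le\nu$. The signals $x_r,\dot x_r$ are bounded, $\dot x_r$ is Lipschitz, and $\ddot x_r=a_r+w_0$, where $a_r$ is bounded and Lipschitz and $|w_0|\le D_2$.

The terms $w_1,\dots,w_4$ may depend on all states of all joints, so they include the bounded non-triangular uncertainties of \cite{src}. The controller uses none of the bounds in Assumption 2.

\textbf{Remark 1} Taking $M$ constant and diagonal and $\Cor=0$ gives the model of \cite{src}, whose damping and stiffness are also positive. There is one difference: Eq.~(9) of \cite{src} has a commanded current $i_q^*$ in place of $i_q$ in the magnet torque. The choice $i_q^*=i_q$ turns that model into ours, so Theorem 1 applies to it. Theorem 2 concerns the physical torque law, Eq.~(3) of \cite{src}.

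Throughout, $C$, $c$, and $O(\cdot)$ denote constants that may change from line to line. They may depend on the plant and on the bounds in Assumptions 1 and 2, except $\nu$. They never depend on $U$, $b$, the initial state, or the particular signals. The \emph{design constants} $\beta,\theta,c_0,C_0,C_1$ depend only on $n,\ml,\mup,\Gl,\Gu$.

\textbf{Lemma 1} There is $\gamma>0$ such that, if all voltages are bounded by $\bar u$ on $[s,t]$, then
\begin{align}
|i(t)|&\le C\big(|i(s)|e^{-\gamma(t-s)}+1+\bar u\big),\label{d1}\\
|(x,v)(t)|&\le C\big(1+|(x,v)(s)|+\textstyle\sup_{[s,t]}|f|\big),\label{d2}\\
|\zeta(t)|&\le C\big((1+|\zeta(s)|)^2e^{-\gamma(t-s)}+1+\bar u^2\big).\label{d3}
\end{align}
The proof is in Appendix A. By \eqref{d3}, even zero voltage gives exponential convergence to some ball. The substance of the tracking problem therefore lies in the radius.

\subsection{Free Drift and Its Approximation}
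Let $\bar M(t)=M(x_r(t))$, and define the \emph{free drift} $W$ by
\begin{equation}
\Pi(t)=\int_0^t\bar M^{-1}w_2\,ds-\dot x_r(t),\qquad W(t)=\int_0^t(\Pi+w_1)\,ds.\label{W}
\end{equation}
This is the displacement from the reference that the actuators must cancel.

\textbf{Definition 1} For a function $Z$ and $J>0$, let
\[
\E_J(Z;s)=\inf\Big\{\sup_{t\ge s}|Z(t)-g(t)|:\ \ddot g\text{ exists and is $J$-Lipschitz on }[s,\infty)\Big\}.
\]
This is nonincreasing in $J$ and in $s$. Its limit as $s\to\infty$ is denoted by $\E_J(Z;\infty)$.

The next lemma collects standard approximation estimates (see, e.g., \cite{devore}). It is proved in Appendix B.

\textbf{Lemma 2}
\begin{enumerate}
\item[(i)] $\E_{J+J'}(Z\pm Z';s)\le\E_J(Z;s)+\E_{J'}(Z';s)$.
\item[(ii)] Suppose that $\dot Z=Z_2+\omega_2$ and $\dot Z_2=Z_3+\omega_3$ on $[s,\infty)$, with $|\omega_2|\le A_1$, $|\omega_3|\le A_2$, and $Z_3$ $J'$-Lipschitz. Then, for all $J,h>0$,
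\begin{align}
\E_{J'+J}(Z;s)&\le C(A_1^{3/2}J^{-1/2}+A_2^3J^{-2}),\label{smooth}\\
h\|Z_2\|+h^2\|Z_3\|&\le C(\|Z\|+A_1h+A_2h^2+J'h^3).\label{interp}
\end{align}
\item[(iii)] Let $Z$ be an affine function plus $A\sin(\Omega t)\mathbf u$, with $|\mathbf u|=1$. If $J(\pi/\Omega)^3\le4A$, then $\E_J(Z;\infty)\ge A/2$.
\end{enumerate}
Applying \eqref{smooth} to \eqref{W} gives, for large $J$,
\begin{equation}
\E_J(W;s)\le CJ^{-1/2}.\label{crude}
\end{equation}

We now relate $W$ to the plant. Define a vector $a$ and a matrix $Q$ by
\[
a=M^{-1}(f+F-Bv-Kx),\qquad Q\psi=M^{-1}\Cor(x,\psi)v,
\]
so that $\dot v=a-Q\dot x+M^{-1}w_2$. If $|x|\le C$, $1+|v|\le m$, and $m^2+|f|\le\varphi$, direct differentiation gives
\begin{equation}
|Q|+|\dot M|\le Cm,\qquad |a|+|\dot v|+|\dot Q|\le C\varphi,\qquad |M\dot a-\dot f|\le Cm\varphi.\label{est}
\end{equation}
Set
\[
\xi=v-\dot x_r-\Pi+Qe,\qquad \eta=a-Q\dot x_r,\qquad \varrho=\dot Qe+(M^{-1}-\bar M^{-1})w_2.
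\]
Then
\begin{equation}
\tfrac{d}{dt}(e-W)=\xi-Qe,\qquad \dot\xi=\eta+\varrho.\label{id}
\end{equation}
If $|x|+|v|\le C$ and $|f|\le C/\tau$ for some $\tau\le1$, then \eqref{est} gives
\begin{equation}
|Qe|\le C|e|,\qquad |\varrho|\le C|e|/\tau,\qquad |M\dot\eta-\dot f|\le C/\tau.\label{idb}
\end{equation}
Thus $e-W$ behaves like a triple integral of $M^{-1}\dot f$, up to terms proportional to $e$. Both theorems rest on this identity.

\section{Observer-Based Modular Control Under a Voltage Limit}
\subsection{State Observer}
Each joint runs Levant's differentiator on its own component of a signal $Y$:
\begin{equation}
\begin{aligned}
\dot z_1&=z_2-l_1\theta^{1/3}\sg{z_1-Y}{2/3},\\
\dot z_2&=z_3-l_2\theta^{2/3}\sg{z_1-Y}{1/3},\\
\dot z_3&\in-l_3\theta\Sign(z_1-Y).
\end{aligned}\label{obs}
\end{equation}
We use the following published result \cite{lev03,lev05,cruz}. There are $l_1,l_2,l_3,T_*>0$ such that every solution of the system with scalar components
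\begin{equation}
\dot E_1=E_2-l_1\sg{E_1}{2/3},\quad \dot E_2=E_3-l_2\sg{E_1}{1/3},\quad \dot E_3\in-l_3\Sign(E_1)+[-1,1]\label{levant}
\end{equation}
that starts in $[-1,1]^3$ vanishes for $t\ge T_*$. We fix such gains.

Suppose that, on an interval starting at $s$, absolutely continuous $\mathbb R^n$-valued functions $X_1,X_2,X_3$ satisfy
\begin{equation}
Y=X_1+\omega_1,\qquad \dot X_1=X_2+\omega_2,\qquad \dot X_2=X_3+\omega_3,\qquad \hn{\omega}\le\mu.\label{chain}
\end{equation}
We say that a function $N$ \emph{settles} if, on that interval,
\begin{equation}
N(t)\le C_1\max\{N(s),\mu\}\ \text{ for all }t,\qquad N(t)\le C_1\mu\ \text{ for }t\ge s+C_1N(s).\label{settle}
\end{equation}

\textbf{Lemma 3} There is $C_1\ge1$, depending only on $n$ and $\theta$, such that \eqref{obs}, \eqref{chain}, and $|\dot X_3|\le\theta$ imply that $\hn{z-X}$ settles.

\subsection{Modular Control and Supervision}
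\subsubsection{Control Signal Design}
Choose $b\ge0$, with $b=0$ unless the motors are salient. Put
\begin{equation}
\kappa=1+b,\qquad V=U/\kappa,\qquad J=U\kappa,\qquad \tau=J^{-1/2},\qquad \ell=V^{1/8}.\label{scales}
\end{equation}
Here $V$ measures the speed that the voltage can sustain, and $J$ measures the available rate of change of force. Note that $\kappa V^{1/2}=1/\tau$ and $\tau\le\ell^{-4}$.

Let $\bar i_j=b\operatorname{sign}\chi_j$, and let $\Gamma$ be diagonal with entries $(k_j+|\chi_j|b)/(\kappa L_{qj})\in[\Gl,\Gu]$. The tracking law is
\begin{align}
u_d&\in-U\Sign(i_d-\bar i),\label{ud}\\
u_q&=U\sigma,\qquad \sigma\in-\Sign\big(z_3+\sg{z_1}{1/3}+\sg{z_2}{1/2}\big).\label{uq}
\end{align}
The two power terms are the classical finite-time feedback for a double integrator \cite{bhat}. The next lemma shows that independent relays enforce this feedback despite the unknown inertial coupling.

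\textbf{Lemma 4} There are design constants $\beta>0$, $\theta=2\sqrt n\,\Gu/(\beta\ml)$, and $C_1\ge1$ with the following property. Let \eqref{obs}, \eqref{chain}, and \eqref{uq} hold, and let
\begin{equation}
\beta M(t)\dot X_3=\Gamma\sigma+\delta,\qquad |\delta|\le\Gl/2,\label{jerk}
\end{equation}
where $M(t)$ is symmetric and Lipschitz, with eigenvalues in $[\ml,\mup]$. Then $|\dot X_3|\le\theta$. Moreover, $N=\max\{\hn X,\hn{z-X}\}$ settles, provided that $C_1\max\{N(s),\mu\}\|\dot M\|\le1$.

Lemmas 3 and 4 are proved in Appendix C.

\subsubsection{Supervision}
Following the general idea of uniting local and global controllers \cite{prieur}, we alternate tracking with zero voltage. Fix a smooth $\phi$ with $\phi(0)=1$ and $\phi=0$ on $[1,\infty)$.

\medskip\noindent\textbf{Algorithm 1} (beginning with priming)
\begin{enumerate}
\item \emph{Prime.} For a time $V^{-1/2}$, apply \eqref{ud} and $u_q\in-U\Sign(i_q)$.
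\item \emph{Track.} At the starting time $t_0$, set $z=0$ and $o=y(t_0)-x_r(t_0)$. Apply \eqref{obs}, \eqref{ud}, and \eqref{uq}, with
\[
r(t)=x_r(t)+o\,\phi(t-t_0),\qquad Y=(y-r)/(\beta J).
\]
The phase ends with a \emph{trip} at the infimum of the times when, for some $j$,
\begin{equation}
|y_j-r_j|\ge\ell\tau,\qquad |i_{qj}|\ge\ell V^{1/2},\qquad\text{or}\qquad |i_{dj}-\bar i_j|\ge1.\label{trip}
\end{equation}
\item \emph{Rest.} For a time $\log^2U$, apply zero voltage. Then return to priming.
\end{enumerate}
\medskip

All joints use the same equations and share only the trip signal. The state estimates are $\hat x=r+\beta Jz_1$ and $\hat v=\dot r+\beta Jz_2$. Solutions are understood in the sense of differential inclusions \cite{filippov}, and our statements apply to every maximal solution.

\subsection{Stability Analysis}
\textbf{Theorem 1} Let Assumptions 1 and 2 hold. There are design constants $c_0,C_0$ and a plant-dependent threshold $V_0$ with the following property. If $U/(1+b)\ge V_0$ and $\nu\le J^{-1/2}$, then every solution under Algorithm 1 exists for all $t\ge0$ and has a bounded plant state. No trip occurs after
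\[
T=2\gamma^{-1}\log(1+|\zeta(0)|)+2\log^2U+C.
\]
With $h=(\nu/J)^{1/3}+(D_1/J)^{1/2}+D_2/J$, the following hold.
\begin{enumerate}
\item[(a)] For $t\ge T$, we have $i_d=\bar i$, $|i_q|\le CV^{1/2}$, and
\[
|e|+|\hat x-x|\le C_0Jh^3,\qquad |v-\dot x_r|+|\hat v-v|\le C_0Jh^2.
\]
In particular, these four errors vanish for $t\ge T$ if $\nu=D_1=D_2=0$.
\item[(b)] For all $s\ge T$ and $t\ge s+1$,
\[
|e(t)|\le C_0\big(\nu+\E_{c_0J}(W;s)\big).
\]
\item[(c)] For a constant $C_U$ that also depends on $U$, and all $t\ge0$,
\[
|e(t)|\le C_U(1+|\zeta(0)|)^2e^{-\gamma t}+C_0Jh^3.
\]
The same bound holds for $|v-\dot x_r|$, with $h^2$ in place of $h^3$.
\end{enumerate}

\textbf{Proof} Lemma 1 bounds the plant state, the observer has at most linear growth, and every cycle contains a phase of fixed positive length. Hence solutions exist for all time. Below, $V_0$ is increased finitely many times, so that $\ell$ exceeds any given constant. Note that $h\le C\tau$.

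\emph{Step 1: Reduction to Lemma 4.} Suppose that
\[
|v|\le C\ell,\qquad |i_d|\le C\kappa,\qquad |i_q|\le C\ell V^{1/2}.
\]
The last two bounds hold in every tracking phase, by \eqref{trip}, and they give $|f|\le C\ell/\tau$. The terms other than the voltages on the right of \eqref{p3} and \eqref{p4} are then
\begin{equation}
O(\ell\kappa+\ell^2V^{1/2})=O(U\ell^{-2}).\label{drift}
\end{equation}
Consequently, a current under relay control moves toward its set point at a speed between $cU$ and $CU$, and stays there once it arrives.

Call a subinterval of a tracking phase \emph{regular} if $i_d=\bar i$, $|v|\le C\ell$, and $r-x_r$ and its first three derivatives are bounded by $C$. On such an interval, $|x|\le C$ by \eqref{trip}. By \eqref{p3} and \eqref{drift},
\begin{equation}
\dot f=J\big(\Gamma\sigma+O(\ell^{-2})\big).\label{fdot}
\end{equation}
The chain \eqref{chain} holds with
\begin{equation}
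\begin{aligned}
\beta JX&=(x-r,\ v-\dot r,\ a-Qv-\ddot r+w_0),\\
\beta J\omega&=(w_5,\ w_1,\ M^{-1}w_2-Qw_1-w_0).
\end{aligned}\label{X1}
\end{equation}
Here $\ddot r-w_0=a_r+o\ddot\phi$ is Lipschitz. Apply \eqref{est} with $m=C\ell$ and $\varphi=C\ell/\tau$, so that $m\varphi\le CJ\ell^{-2}$. Together with \eqref{fdot}, this gives \eqref{jerk} with $\delta=O(\ell^{-2})$, and also $\|\dot M\|\le C\ell$.

Since $|Qw_1|/J\le C\ell D_1/J\le(D_1/J)^{1/2}$, we may take $\mu$ to be a design constant times $h$. In particular, $\mu\le C\tau$.

Finally, if $\hn X\le C\tau$ on a regular interval, then \eqref{X1} gives
\begin{equation}
|x-r|\le C\tau,\qquad |v|\le C,\qquad |f|\le C/\tau,\qquad |i_q|\le CV^{1/2}.\label{good}
\end{equation}
These constants do not depend on $\ell$. Hence all three trip conditions fail with a margin, and by continuity no trip occurs at the end of that interval.

\emph{Step 2: An attempt that starts with $|\zeta|\le C$ never trips.} During priming, \eqref{drift} applies as long as $|v|\le\ell$. The current $i_q$ decreases to zero in a time $O(1/U)$, during which $i_d$ changes by $O(1)$. Thus $|f|\le C$, and \eqref{d2} gives $|x|+|v|\le C<\ell$ throughout priming. The current $i_d$ reaches $\bar i$ within a time $C\kappa/U\le V^{-1/2}$.

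Tracking therefore starts with $f=0$, $i_d=\bar i$, $|o|\le C$, and $x-r=-w_5$. Hence $N(t_0)\le C\tau$. As long as there is no trip and $|v|\le\ell$, the phase is regular. Lemma 4 applies because $\ell\tau$ is small, and it gives $N\le C\tau$. By \eqref{good}, neither condition can fail.

\emph{Step 3: A sufficiently long tracking phase never trips.} Consider any tracking phase. From $t_0+1$ until its end, $r=x_r$ and $|e|\le\bar e:=C\ell\tau$. Also $|\dot v|\le C(|v|^2+\ell/\tau)$.

We claim that $|v|\le C\ell$ from $t_0+2$ on. Suppose that $S=|v(t)|\ge A\ell$ at such a time, for a large constant $A$, and let $d=8\bar e/S\le1$. Going backward from $t$ for a time at most $d$, and while $|v|\le2S$, we have
\[
|v-v(t)|\le C(S^2+\ell/\tau)d\le CS(\ell\tau+A^{-2})\le S/4.
\]
So this bound holds on all of $[t-d,t]$. Since $w_1$ and $\dot x_r$ are bounded, $|e(t)-e(t-d)|\ge Sd/2=4\bar e$. This contradicts $|e|\le\bar e$ and proves the claim.

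By \eqref{drift}, $i_d=\bar i$ from $t_0+3$ on. The rest of the phase is therefore regular, with $\hn X\le C\ell\tau$. As $|Y|\le C$ and $z(t_0)=0$, we have $|z(t_0+3)|\le C$. Lemma 3 gives $\hn{z-X}\le C\tau$ after a further time $C$.

Now $N\le C\ell\tau$ and $N\|\dot M\|\le C\ell^2\tau\le C\ell^{-2}$, so Lemma 4 applies. Thus there is a constant $T_1$ such that $N\le C_1\mu$ from $t_0+T_1$ until the phase ends. By Step 1, a phase still running at $t_0+T_1$ never ends.

\emph{Step 4: Proof of (a) and (c).} Let $t_1=2\gamma^{-1}\log(1+|\zeta(0)|)$. By \eqref{d3}, $|\zeta|\le CU^2$ for $t\ge t_1$. A rest that begins at or after $t_1$ therefore ends with
\[
|\zeta|\le C(U^4e^{-\gamma\log^2U}+1)\le C.
\]
Take the tracking phase running at $t_1$, or else the next one. By Step 3, it either lasts forever or trips within time $T_1$ of its start. In the second case, Step 2 shows that the following phase lasts forever.

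Hence, for $t\ge T$, the phase is regular, $r=x_r$, and $N\le C_1\mu$. Together with \eqref{X1} and \eqref{good}, this proves (a). For $t\le T$, we have $1\le e^{\gamma(T-t)}=C_U(1+|\zeta(0)|)^2e^{-\gamma t}$. So \eqref{d3} and (a) prove (c).

\emph{Step 5: Proof of (b).} We reinterpret the part of $W$ that cannot be followed as measurement noise. Let $c_0=\Gl/(4\mup)$. By \eqref{crude}, we can choose $\varepsilon$ with $\E_{c_0J}(W;s)<\varepsilon\le C\tau$. Take $g$ with $|W-g|\le\varepsilon$ and $|\dddot g|\le c_0J$ on $[s,\infty)$.

By \eqref{id}, the same observer input $Y$ satisfies \eqref{chain} with the new variables
\begin{equation}
\beta JX=(e-W+g,\ \xi+\dot g,\ \eta+\ddot g),\qquad \beta J\omega=(w_5+W-g,\ -Qe,\ \varrho).\label{X2}
\end{equation}
The bounds \eqref{good} hold, so \eqref{idb} applies. With \eqref{fdot}, it gives \eqref{jerk}, where $|\delta|\le\Gl/4+O(\ell^{-2})$.

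We have $|X_1|\le C\tau^3$, $\hn\omega\le C\tau$, and $|\dot X_3|\le\theta$. Inequality \eqref{interp}, with step $\tau$, yields $\hn X\le C\tau$. Step 4 gives $\hn z\le C\tau$. Thus the new $N$ satisfies $N\le H_0:=C\tau$ on $[s,\infty)$.

Put $\mu_*=((\nu+\varepsilon)/(\beta J))^{1/3}$. Suppose that $N\le H$ on $[s',\infty)$, where $C_1\mu_*<H\le H_0$. Then $|e|\le2\beta JH^3$. By \eqref{idb}, $|\omega_2|\le CH^3$ and $|\omega_3|\le CH^3/\tau$. Therefore
\[
\hn\omega\le\max\{\mu_*,C\tau^{1/2}H\}\quad\text{on }[s',\infty).
\]
Since $\tau$ is small, Lemma 4 gives $N\le\max\{C_1\mu_*,H/2\}$ on $[s'+C_1H,\infty)$. Iterating, we obtain $N\le C_1\mu_*$ after a total time of at most $2C_1H_0\le1$. From then on, $|e|\le(C_1^3+1)(\nu+\varepsilon)$. Letting $\varepsilon$ decrease to $\E_{c_0J}(W;s)$ proves (b). \hfill$\blacksquare$

\textbf{Remark 2} The threshold $V_0$ depends on the disturbance bounds. If the voltage is unlimited, as in \cite{src}, no condition on those bounds is needed. Take $b=\nu=0$, start from any $U\ge2$, and double $U$ at each trip. Since $U$ is nondecreasing, \eqref{d3} holds with its current value. If trips continued forever, some rest would end with $V\ge V_0$ and $|\zeta|\le C$, contradicting Step 2. So $U$ stays bounded, and \eqref{trip} eventually gives $|e_j|<U^{-3/8}$ for every joint. Any prescribed accuracy is thus obtained by choosing the initial $U$.

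\section{Optimality of the Residual Radius}
\subsection{A Lower Bound for Every Input}
\textbf{Theorem 2} Let Assumptions 1 and 2 hold. There are plant-dependent constants $U_0,C_2\ge1$ with the following property. Let $U\ge U_0$, and take any solution of \eqref{p1}--\eqref{p4} whose voltages are measurable and bounded by $U$. Put
\[
I=\limsup_{t\to\infty}|i(t)|,\qquad J=U\big(1+I\max_j|\chi_j|\big).
\]
Then $I\le CU$ and
\begin{equation}
\limsup_{t\to\infty}|e(t)|\ge\tfrac12\,\E_{C_2J}(W;\infty).\label{lower}
\end{equation}
If $i_d(t)\to0$, then \eqref{lower} holds with $J=U$.

\textbf{Proof} Lemma 1 shows that $\zeta$ is bounded and $I\le CU$. Write $\tau=J^{-1/2}$, which is small when $U_0$ is large. By \eqref{crude}, we may assume that $\limsup|e|<C\tau$. Fix $\varepsilon$ with $\limsup|e|<\varepsilon\le C\tau$, and choose $s$ so that $|e|\le\varepsilon$ and $|i|\le I+1$ on $[s,\infty)$. All suprema below are over this half-line.

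Let $m=1+\|v\|$ and $\varphi=m^2+\|f\|$. Equations \eqref{p3} and \eqref{p4} give $|\dot i|\le CUm$. Hence
\begin{equation}
|f|\le CJ,\qquad |\dot f|\le CJm.\label{slew}
\end{equation}
We first show that $m\le C$. Integrating \eqref{p1} over an interval of length $d=(\tau/\varphi)^{1/2}$ and using \eqref{est} gives
\[
|v-\dot x_r|\le2\varepsilon/d+D_1+C\varphi d\le C\big(1+(\tau\varphi)^{1/2}\big).
\]
After squaring, the term $C\tau m^2$ can be absorbed on the left, so
\begin{equation}
m^2\le C(1+\tau\|f\|).\label{mf}
\end{equation}
By \eqref{slew}, it follows that $m^2\le C/\tau$ and $\varphi\le CJ$. Then \eqref{est} gives $|\dot a|\le CJm$.

Apply \eqref{interp}, with step $\tau$, to $(Z,Z_2,Z_3)=(e,v-\dot x_r,a)$. Here $\omega_2=w_1$ and $\omega_3=-Q\dot x+M^{-1}w_2-\ddot x_r=O(m^2)$. We obtain $\|a\|\le C(m/\tau+m^2)$, and therefore $\|f\|\le Cm/\tau$. Now \eqref{mf} reads $m^2\le C(1+m)$. Thus $m\le C$ and $\|f\|\le C/\tau$.

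Consequently \eqref{idb} applies, and with \eqref{slew} it shows that $\eta$ is $CJ$-Lipschitz. Applying \eqref{smooth} to \eqref{id}, with $A_1=C\varepsilon$ and $A_2=C\varepsilon/\tau$, gives
\[
\E_{C_2J}(e-W;s)\le C(\varepsilon^{3/2}\tau+\varepsilon^3\tau)\le\varepsilon.
\]
Since $|e|\le\varepsilon$, we get $\E_{C_2J}(W;s)\le2\varepsilon$. Letting $\varepsilon$ decrease to $\limsup|e|$ proves \eqref{lower}.

If $i_d\to0$, move the terms $\chi_ji_{dj}i_{qj}$ from $f$ into $w_2$. They tend to zero, so on a late half-line the argument above applies with $\chi=0$ and with $D_2+1$ in place of $D_2$. The new drift $W'$ differs from $W$ by a function whose second derivative tends to zero. Thus $\E_1(W'-W;\infty)=0$ by \eqref{smooth}. Lemma 2(i) gives the claim after increasing $C_2$. \hfill$\blacksquare$

\subsection{Comparison with the Best Possible Controller}
In this part, Assumptions 1 and 2 hold, $\nu=0$, and $U$ is sufficiently large.

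\textbf{Corollary 1} Let the motors be salient or non-salient, and let $w_1,w_2$ be given functions of time. There is a plant-dependent constant $C_3$ with the following property. Suppose that some input bounded by $U$ achieves $\limsup|e|=\varepsilon$ from some initial state. Then Algorithm 1, with voltage limit $C_3U$, achieves $\limsup|e|\le2C_0\varepsilon$ from every initial state. It uses $b=0$ for non-salient motors and $b=C_3U/V_0-1$ for salient ones.

\textbf{Proof} Theorem 2 gives $\E_{CU}(W;\infty)\le2\varepsilon$ in the non-salient case and $\E_{CU^2}(W;\infty)\le2\varepsilon$ in the salient case. The corresponding values of $J$ in Algorithm 1 are $C_3U$ and $C_3^2U^2/V_0$. For large $C_3$, Theorem 1(b) gives the result. \hfill$\blacksquare$

Now fix the plant and the reference. For a class of controllers with voltage limit $U$, let $\rho$ be the infimum, over the class, of the worst value of $\limsup|e|$ over initial states and admissible disturbances.

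\textbf{Corollary 2} For each class in Table I, with the listed value of $J$,
\[
c\big(D_1^{3/2}J^{-1/2}+D_2^3J^{-2}\big)\le\rho\le C\big(D_1^{3/2}J^{-1/2}+D_2^3J^{-2}\big).
\]
The upper bound is attained by Algorithm 1. The lower bound holds even for controllers that know the model, the full state, and all future disturbances.

\begin{table}[h]
\centering
\caption{Order of the least worst-case radius}
\begin{tabular}{llccc}
\toprule
Motors & Restriction on the controller & $J$ & $D_1=0<D_2$ & $D_1>0$\\
\midrule
Non-salient & None & $U$ & $U^{-2}$ & $U^{-1/2}$\\
Any & $i_d\to0$ & $U$ & $U^{-2}$ & $U^{-1/2}$\\
Salient & $\limsup|i|\le\bar I$, where $U^{1/2}\le\bar I\le U$ & $U\bar I$ & $(U\bar I)^{-2}$ & $(U\bar I)^{-1/2}$\\
Salient & None & $U^2$ & $U^{-4}$ & $U^{-1}$\\
\bottomrule
\end{tabular}
\end{table}

\textbf{Proof} For the upper bounds, apply Theorem 1(a). Take $b=0$ in the first two rows and $b=U/V_0-1$ in the last. In the third row, take $b=c\bar I$ with $c$ small. Then $V_0\le V\le CU^{1/2}$, and eventually $|i|\le\sqrt n\,c\bar I+CU^{1/4}\le\bar I$.

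For the lower bounds, Theorem 2 gives $\limsup|e|\ge\frac12\E_{CJ}(W;\infty)$ in each row. Let $W_+$ and $W_-$ be the drifts produced by $(w_1,w_2)$ and $(-w_1,-w_2)$. By Lemma 2(i),
\[
\rho\ge\tfrac14\E_{2CJ}(W_+-W_-;\infty).
\]
Fix a unit vector $\mathbf u$, and use Lemma 2(iii) twice.
\begin{itemize}
\item If $D_1>0$, take $w_1=D_1\cos(\Omega t)\mathbf u$ and $w_2=0$. Then $A=2D_1/\Omega$, and the lemma applies when $\Omega$ is a sufficiently large constant times $(J/D_1)^{1/2}$. This gives $\rho\ge cD_1^{3/2}J^{-1/2}$.
\item If $D_2>0$, take $w_1=0$ and $w_2=-(D_2/\mup)\sin(\Omega t)\bar M\mathbf u$. Then $A=2D_2/(\mup\Omega^2)$, and the lemma applies when $\Omega$ is a sufficiently large constant times $J/D_2$. This gives $\rho\ge cD_2^3J^{-2}$.
\end{itemize}
Averaging the two bounds finishes the proof. \hfill$\blacksquare$

\textbf{Remark 3} The constants $\beta$, $V_0$, and $C_3$ are shown to exist but are not optimized. Optimality in the noise level is not claimed. The prefactor in Theorem 1(c) depends on $U$ and is quadratic in the initial state, so the theorem does not promise a small overshoot. The current restriction in Table I concerns only the limit of large time.

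\section{Conclusion}
For the coupled EMLA model of Assumptions 1 and 2, with a sufficiently large voltage limit, this paper has established the following.
\begin{itemize}
\item A modular controller without velocity measurement converges exponentially from every initial state, tolerates small position noise, and tracks exactly in finite time when $\nu=D_1=D_2=0$.
\item With noise-free measurements and motors that are all salient or all non-salient, it is optimal for each disturbance signal, up to constant factors in error and voltage.
\item For salient motors, regulating the $d$-axis current to zero halves the exponent with which the least worst-case error decreases in $U$.
\end{itemize}
Sharp constants and the effect of magnetic saturation remain open.

\section*{Appendix A\\Dissipation of the Plant}
Let $\lambda_j=(L_{dj}i_{dj}+\Phi_j,\ L_{qj}i_{qj})$ be the flux of motor $j$. The velocity terms in \eqref{p3} and \eqref{p4} rotate $\lambda_j$ and cancel in $\lambda_j^\top\dot\lambda_j$. Hence
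\[
\lambda_j^\top\dot\lambda_j\le-c|\lambda_j|^2+C(1+\bar u)|\lambda_j|,
\]
which gives \eqref{d1}.

Next, let $P=f+F+w_2$ and $H=\frac12v^\top Mv+\frac12x^\top Kx+\epsilon x^\top Mv$. Assumption 1 gives
\[
\dot H=-v^\top Bv+v^\top P+x^\top Kw_1+\epsilon\big(\dot x^\top Mv+x^\top\Cor(x,\dot x)^\top v-x^\top Bv-x^\top Kx+x^\top P\big).
\]
The first two terms in parentheses are $O(|v|^2+|v|)$. For small $\epsilon>0$, $H$ is comparable to $|x|^2+|v|^2$, and
\[
\dot H\le-2\gamma H+C(1+|f|)\sqrt H,
\]
after decreasing $\gamma$ if necessary. Integrating this inequality for $\sqrt H$ proves \eqref{d2}. Substituting $|f|\le C(1+|i|^2)$ and \eqref{d1} before integrating proves \eqref{d3}.

\section*{Appendix B\\Approximation Estimates}
Part (i) follows by adding or subtracting approximants.

For \eqref{smooth}, write $Z=Z^{(1)}+Z^{(2)}+g_0$, where $\dot Z^{(1)}=\omega_2$, $\ddot Z^{(2)}=\omega_3$, and $\ddot g_0=Z_3$. Extend $\omega_2,\omega_3$ by zero to the left of $s$. Convolve $Z^{(k)}$ with a smooth even probability kernel rescaled to width $h_k$. This changes $Z^{(k)}$ by at most $CA_kh_k^k$, and the third derivative of the result is at most $CA_kh_k^{k-3}$. Choose $h_1=C(A_1/J)^{1/2}$ and $h_2=CA_2/J$, so that both third derivatives are at most $J/2$. A term with $A_k=0$ needs no smoothing.

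For \eqref{interp}, Taylor's formula gives, for $k=1,2$,
\[
Z(t+kh)-Z(t)=khZ_2(t)+\tfrac12k^2h^2Z_3(t)+O(A_1h+A_2h^2+J'h^3).
\]
Solve these two equations for $hZ_2(t)$ and $h^2Z_3(t)$.

For (iii), take a third difference with step $\pi/\Omega$, starting at an arbitrarily late peak of the sine. Its norm is $8A$ for $Z$ and at most $J(\pi/\Omega)^3$ for an admissible $g$. Thus $8A\le8\sup|Z-g|+4A$.

\section*{Appendix C\\Stability of the Observer and the Coupled Relays}
\emph{Scaling.} We use the contraction argument of \cite{lev05}. For $H>0$, divide time by $H$ and divide the three components of $X$, $z$, and $\omega$ by $H^3,H^2,H$, respectively. Divide $Y$ by $H^3$. Equations \eqref{obs}, \eqref{chain}, \eqref{uq}, and \eqref{jerk} are unchanged. The quantities $N$ and $\mu$ are divided by $H$, and $\dot M$ is multiplied by $H$.

It suffices to find $T_*,C_*,\mu_0>0$ such that, as far as the interval extends,
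\begin{equation}
N(0)\le1,\ \ \mu\le\mu_0\quad\Longrightarrow\quad N\le C_*\text{ on }[0,T_*],\qquad N(T_*)\le\tfrac12.\label{half}
\end{equation}
Indeed, for $\mu>0$, set $H_k=\max\{2^{-k}N(s),\mu/\mu_0\}$, $s_0=s$, and $s_{k+1}=s_k+T_*H_k$. By induction, $N(s_k)\le H_k$ and $N\le C_*H_k$ on $[s_k,s_{k+1}]$. The first index with $H_k=\mu/\mu_0$ has $s_k\le s+2T_*N(s)$. This proves \eqref{settle}, and the case $\mu=0$ follows by letting $\mu\downarrow0$. Only scales $H\le H_0$ are used.

\emph{Proof of Lemma 3.} Each joint's component of $E=(z-X)/\theta$ satisfies \eqref{levant} with two changes. The nonlinearities are evaluated at $E_1-\omega_1/\theta$, and the first two equations contain the additional terms $-\omega_2/\theta$ and $-\omega_3/\theta$.

Take $N=\hn E$. Linear growth gives the first conclusion of \eqref{half} for $\mu_0\le1$. If the second failed for every $\mu_0$, the Arzel\`a--Ascoli theorem would give a uniform limit of solutions, with $\omega\to0$ and $E(T_*)\ne0$. This limit solves \eqref{levant}. Indeed, near a time where its first component is nonzero, the signs are eventually constant, and everywhere $|\dot E_3|\le l_3+1$. This contradicts the choice of $T_*$. Finally, $\hn E$ and $\hn{z-X}$ are comparable.

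\emph{Proof of Lemma 4.} Constants in this proof depend only on $n,\ml,\mup,\Gl,\Gu$. Put $\alpha=\sg{X_1}{1/3}+\sg{X_2}{1/2}$. H\"older continuity of the signed powers turns \eqref{uq} into
\[
\sigma\in-\Sign(X_3+\alpha+\omega_4),\qquad |\omega_4|\le C\hn{z-X}.
\]
We first prove \eqref{half} for $N=\hn X$, assuming $|\omega_4|\le\mu_0\le1$ and $|\dot M|\le1$.

Consider the scalar limiting system
\begin{equation}
\dot X_1=X_2,\qquad \dot X_2=-\sg{X_1}{1/3}-\sg{X_2}{1/2}.\label{slow}
\end{equation}
Let $P=\frac34|X_1|^{4/3}+\frac12X_2^2$ and $L=P^{5/4}+\epsilon X_1X_2$. Along \eqref{slow},
\[
\dot L=-\tfrac54P^{1/4}|X_2|^{3/2}+\epsilon\big(X_2^2-|X_1|^{4/3}-X_1\sg{X_2}{1/2}\big).
\]
On the curve $P=1$, the first term is negative except where $X_2=0$, and there the second is negative. So, for small $\epsilon$, $L>0$ and $\dot L<0$ on this curve. Homogeneity gives $\dot L\le-cL^{4/5}$. Hence all solutions starting in $[-1,1]^2$ vanish by a common time, which we take as $T_*$.

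Next, suppose that $|\alpha+\omega_4-\bar\alpha|\le\vartheta$ on $[t',t]$, for a constant vector $\bar\alpha$. Put $S=X_3+\bar\alpha$. Componentwise, $\sigma_jS_j\le-|S_j|+2|(\alpha+\omega_4-\bar\alpha)_j|$. By \eqref{jerk},
\[
\tfrac12\tfrac{d}{dt}(S^\top MS)\le\beta^{-1}\big(-\tfrac12\Gl|S|+2\sqrt n\,\Gu\vartheta\big)+\tfrac12|S|^2.
\]
The right side is at most $-\Gl|S|/(8\beta)$ when $8\sqrt n\,\Gu\vartheta/\Gl\le|S|\le\Gl/(4\beta)$. Thus, as long as $|S|\le\Gl/(4\beta)$,
\begin{equation}
|S(t)|\le C\max\big\{\vartheta,\ |S(t')|-c(t-t')/\beta\big\},\label{relay}
\end{equation}
with $C,c$ independent of $\beta$.

Taking $\bar\alpha=0$ gives $|X_3(t)|\le C(1+\sup_{[0,t]}(|X_1|+|X_2|))$. Gronwall's inequality then bounds $X$ on $[0,T_*]$, independently of $\beta$. For small $\beta$, the restriction on $|S|$ is therefore never reached. This proves the first conclusion of \eqref{half}. It also shows that $X_1,X_2$ are uniformly Lipschitz, so $\alpha$ is uniformly $1/3$-H\"older in time.

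Now take $\bar\alpha=\alpha(t)$ and $t'=t-\beta^{1/2}$ in \eqref{relay}. For small $\beta$,
\[
|X_3(t)+\alpha(t)|\le C(\beta^{1/6}+\mu_0),\qquad \beta^{1/2}\le t\le T_*.
\]
As $\beta,\mu_0\to0$, every uniform limit of $(X_1,X_2)$ thus solves \eqref{slow} componentwise and vanishes at $T_*$. By Arzel\`a--Ascoli and the last inequality, $\hn{X(T_*)}\le\frac12$ for sufficiently small $\beta$ and $\mu_0$. Fix such values. The scaling argument shows that $\hn X$ settles, with $\mu$ replaced by any common bound on $\hn\omega$ and $|\omega_4|$, provided that $H|\dot M|\le1$ at the scales used.

It remains to combine this with the observer. Equation \eqref{jerk} gives $|\dot X_3|\le\theta$, so Lemma 3 applies. Let $N$ now be as in Lemma 4. Then $|\omega_4|\le C\max\{N(s),\mu\}$ throughout, which yields the first bound in \eqref{settle}. If $N(s)\le\mu$, the second follows at once. Otherwise, $|\omega_4|\le C\mu$ after a time $CN(s)$, and a further time $CN(s)$ gives $\hn X\le C\mu$. All scales used are at most $C\max\{N(s),\mu\}$. Hence the hypothesis on $\dot M$ suffices once $C_1$ is large enough.

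\end{document}
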